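# Minimax Prediction from Non-nested Linear Restrictions for Fixed and Gaussian Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of regression models, each defined by linear restrictions on the slopes, is ordinarily used by selecting one fit or by averaging the fits. We ask how well any method can predict, given an upper bound on the approximation error of each model. For mean-zero Gaussian data with unknown, unrestricted covariance (random-X), we find the minimax test error under both squared error and Kullback–Leibler (KL) loss. The remainder vanishes, uniformly over all lists, as the residual degrees of freedom $d$ of the largest model grow. The answer depends only on the dimensions and the bounds, so an arbitrary list has the same minimax error as a nested one. It is attained by pooling the models through the matrix square root of a weighted sum of their residual projections. With $N$ models and $n$ observations, a data-driven version attains it without knowing the bounds, provided that $\log(eN)\log(en/d)=o(d)$. Averaging is not enough: on some non-nested lists, the best linear combination of the fits loses a factor arbitrarily close to 2. For a fixed design with known error variance, homogeneous restrictions and bounds that are not too small, the same square root gives the minimax risk for that design, up to an explicit additive remainder.

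*Keywords:* Linear restrictions; Majorization; Minimax prediction; Model averaging; Random-X

## 1 Introduction

### 1.1 Lists of linear restrictions

Let the response vector and the $n\times p$ design matrix satisfy
$$y=X\beta_0+\epsilon,$$
where $\epsilon\sim N(0,\sigma_0^2I)$ is independent of $X$. The analyst has $N$ candidate models
$$\mathcal M_i=\{\beta:R_i\beta=r_i\},\qquad i=1,\dots,N,$$
with $R_i$ and $r_i$ nonrandom and $R_i$ of full row rank. A model may delete predictors, tie slopes together, or fix a sum of slopes. Its dimension is $k_i=p-\operatorname{rank}(R_i)$. We label the models so that
$$k_1\le\dots\le k_N=K<n,\qquad\text{and put}\quad d=n-K.$$
The models need not be nested, none of them need contain $\beta_0$, and $p$ may exceed $n$.

Tian, Hurvich and Simonoff (2020) extended C$_p$, S$_p$ and AICc to such lists and introduced the random-X criterion RAICc. Their aim was good prediction, and their simulations separate the criteria most sharply when $K$ is close to $n$. This raises the question studied here: what is the best prediction that can be extracted from a list of restrictions?

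### 1.2 Selection and averaging under fixed-X

The usual alternative to selection is to combine the fits with scalar weights (Breiman, 1996; Hansen, 2007). For deterministic $X$ and nested models this is well understood. Peng, Li and Yang (2023) proved oracle inequalities and minimax properties for Mallows averaging. Chen, Klusowski and Tan (2023) showed that a form of stacking dominates selection when the dimensions are well separated. Cui and Yang (2026) studied the further gains available from averaging non-nested fits.

Bounds on the approximation errors of several models confine $X\beta_0$ to an intersection of elliptic cylinders. Pinsker (1980) found the asymptotic minimax risk over one ellipsoid. Juditsky and Nemirovski (2018) showed that linear estimators are minimax within a logarithmic factor over intersections of this kind.

### 1.3 Random predictors

Under random-X we take the observations $(x_j,y_j)$, $j=1,\dots,n$, and a test pair $(x_0,y_0)$ to be independent draws from a nonsingular mean-zero Gaussian law. The approximation error of model $i$ is
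$$\sigma_i^2=\min_{\beta\in\mathcal M_i}E(y_0-x_0^T\beta)^2 .$$
A predictor $\hat y$ or a predictive density $\hat f$ may be any function of the training data and $x_0$. Their test errors are
$$\mathrm{Err}_{\rm SE}(\hat y)=E(y_0-\hat y)^2,\qquad \mathrm{Err}_{\rm KL}(\hat f)=E\{-2\log \hat f(y_0)\}.$$
For a plug-in normal density, the second is the part of the discrepancy behind RAICc that concerns $y$ given $x$, taken per observation.

Breiman and Freedman (1983) and Leeb (2008) gave conditions under which S$_p$ finds a nearly best model in this setting. Among more general estimators, Stein (1960) studied least squares by invariance, and Dicker (2013) studied optimal equivariant shrinkage for arbitrary covariance. Goldenshluger and Tsybakov (2003) and Dicker (2016) obtained sharp minimax constants for uncorrelated predictors. Ando and Komaki (2023) computed the limiting risk of averaged fits when dimensions are proportional to $n$. Chen, Jiang and Zhang (2026) proposed weights for that regime, and left their out-of-sample optimality open.

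### 1.4 Nested and non-nested lists

Put $\nu=n+1$ and $g_i=\nu/(\nu-k_i)$. For $s\in(0,\infty)^N$ and a probability vector $\pi$, define
$$Q(\pi,s)=\sum_{i,j=1}^N\pi_i\pi_j\,g_{\min(i,j)}\,s_{\max(i,j)},\qquad V(s)=\min_\pi Q(\pi,s).\tag{1}$$
For a nested list with $s_i=\sigma_i^2$, the form $Q$ agrees asymptotically with the test error of the $\pi$-average of the fits; see Ando and Komaki (2023, Theorem 2.3).

For a non-nested list it has no such meaning. The cross terms in the error of an average then depend on the unknown covariance, and they can be larger than those in (1). Replacing the models by their successive spans restores nesting, but it may raise the dimensions beyond $n$.

### 1.5 The contribution of this paper

We show that $V(s)$ is nevertheless the asymptotic minimax test error of **every** list as $d\to\infty$, over all Gaussian laws with $\sigma_i^2\le s_i$. The main new ingredient is a way to pool non-nested models that has at least the guarantee available for nested ones.

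Section 2 introduces the pooled residual and treats fixed-X. Section 3 contains the main results: a finite-sample oracle inequality, the minimax theorem, and adaptation to unknown bounds. Section 4 shows that selection and averaging can miss the minimax value, and Section 5 discusses what remains open. All proofs are in the Supplemental Material. The letter $C$ denotes absolute constants.

## 2 Pooling for fixed-X

### 2.1 The pooled residual

Consider any design $X$ with $\nu$ rows and a response $y\in\mathbb R^\nu$. Let $M_i$ be the orthogonal projection onto the complement of $X\ker R_i$. The restricted least squares residual is $e_i=M_i(y-X\beta)$ for any $\beta\in\mathcal M_i$, and $\mathrm{RSS}_i=\|e_i\|^2$. For $\lambda\in[0,\infty)^N$ define
$$B_\lambda=\sum_i\lambda_iM_i,\qquad e_\lambda=B_\lambda^{-1/2}\sum_i\lambda_ie_i,\tag{2}$$
where the inverse is the Moore–Penrose inverse. We call $e_\lambda$ the *pooled residual*. Also put
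$$\Lambda_j=\sum_{i:\,k_i\le j}\lambda_i,\qquad T(\lambda)=\sum_{j=0}^{\nu-1}\Lambda_j^{1/2}.$$

**Lemma 1.** *(a) The map $y\mapsto e_\lambda$ is affine with linear part $B_\lambda^{1/2}$, and*
$$\|e_\lambda\|^2\le\sum_i\lambda_i\mathrm{RSS}_i .$$
*(b) If $X$ is one-to-one on each $\ker R_i$, then*
$$\operatorname{tr}B_\lambda^{1/2}\ge T(\lambda),$$
*with equality for nested lists.*

Part (a) is the reason for the square root: it removes all cross terms between models. Part (b) says that nesting minimizes the residual degrees of freedom of the pooled fit.

### 2.2 Minimax risk for a given design

Let $X$ have $n$ rows and rank $q$, and let $H$ be the projection onto its column space. Suppose that $\sigma_0^2$ is known and every $r_i=0$. For $\rho\in(0,\infty)^N$ let
$$\Theta(\rho)=\{\beta_0:\|M_iX\beta_0\|^2\le\rho_i\ \text{ for all } i\},$$
$$F(\rho)=\min_{\lambda\ge0}\Big\{\sum_i\lambda_i\rho_i+\sigma_0^2\operatorname{tr}\big[H(I-B_\lambda^{1/2})_+^2\big]\Big\},$$
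where $(\cdot)_+$ acts on eigenvalues.

**Theorem 1.** *In this setting, let $0<\eta<1$ satisfy $\min_i\rho_i\ge16\sigma_0^2\eta^{-3}\log(N/\eta)$. Then*
$$F(\rho)-\sigma_0^2\big(3\eta q+\sqrt{2q}\big)\le\inf_{\hat\mu}\sup_{\Theta(\rho)}E\|\hat\mu-X\beta_0\|^2\le F(\rho).$$
*The estimator $\hat\mu=H(I-B_\lambda^{1/2})_+y$, with the minimizing $\lambda$, satisfies the upper bound.*

The proof follows Pinsker's method. The theorem shows that the matrix square root is the appropriate combination for each arrangement of the models. It concerns the training rows only, and prediction at a new $x_0$ needs a further idea.

## 3 Pooling for random-X

### 3.1 The pooled predictor and its criterion

Append $(x_0,y_0)$ to the data as the last row, so that $\nu=n+1$, and form (2) from these $\nu$ rows. The matrix $B_\lambda$ does not involve $y_0$. For $\lambda\ne0$, define the *pooled predictor* $\hat y_\lambda$ as the value of $y_0$ that makes the last entry of $e_\lambda$ zero. By Lemma 1(a),
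$$y_0-\hat y_\lambda=\frac{(e_\lambda)_\nu}{(B_\lambda^{1/2})_{\nu\nu}}.\tag{3}$$
Including the test point in the design in order to use exchangeability is a device of Forster and Warmuth (2002).

If $\lambda$ charges one model, $\hat y_\lambda$ is its restricted least squares prediction. For a nested list, it is a weighted average of such predictions. In general it is not computed from the individual predictions, and it need not be linear in $x_0$.

To compare weight vectors, define
$$G(\lambda)=\frac{\nu\sum_i\lambda_i\mathrm{RSS}_i}{(\operatorname{tr}B_\lambda^{1/2})^2}.$$
For a single model this is the GCV criterion of Craven and Wahba (1979). Let $\hat G(\lambda)$ be the observable version, in which each $\mathrm{RSS}_i$ is computed from the $n$ training rows and the denominator is unchanged.

Take a finite nonrandom set $\mathcal L$ of nonzero weight vectors and a number $L\ge\max(1,\log|\mathcal L|)$. Put $a=\lfloor(d/L)^{1/2}\rfloor$ and $t=d/(4a)-1$. In the spirit of the exponential weights of Leung and Barron (2006), let
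$$\hat w_\lambda=\frac{\hat G(\lambda)^{-t}}{\sum_{\lambda'\in\mathcal L}\hat G(\lambda')^{-t}},\qquad
\hat y=\sum_{\mathcal L}\hat w_\lambda\hat y_\lambda,\qquad
\hat f=\sum_{\mathcal L}\hat w_\lambda\,N\big(\hat y_\lambda,\hat G(\lambda)\big).\tag{4}$$

**Theorem 2.** *Suppose $d\ge64L$, and let $\bar G=E\min_{\lambda\in\mathcal L}G(\lambda)$. For every nonsingular mean-zero Gaussian law,*
$$\mathrm{Err}_{\rm SE}(\hat y)\le e^{25\sqrt{L/d}}\,\bar G,\qquad
\mathrm{Err}_{\rm KL}(\hat f)\le\log(2\pi e\bar G)+C\sqrt{L/d}.$$

No model is assumed to be true. The bound involves the actual trace, so it credits the predictor for diversity among the models.

### 3.2 The minimax test error

For a probability vector $\pi$, define $\lambda(\pi)$ by
$$\lambda_i(\pi)=\Big(\sum_{j\le i}\pi_jg_j\Big)^2-\Big(\sum_{j<i}\pi_jg_j\Big)^2 .$$
Let $\ell=1+\log\{\nu/(d+1)\}$ and $\sigma^2=(\sigma_1^2,\dots,\sigma_N^2)$.

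**Lemma 2.** *(a) The map $\pi\mapsto\lambda(\pi)$ is a bijection onto $\{\lambda\ge0:T(\lambda)=\nu\}$, and*
$$V(s)=\min_{\lambda\ne0}\frac{\nu\sum_i\lambda_i(\nu-k_i)s_i}{T(\lambda)^2}.$$
*(b) Under every nonsingular mean-zero Gaussian law, $E\,G(\lambda(\pi))\le Q(\pi,\sigma^2)$.*

*(c) For every integer $m\ge1$, some $\pi$ with entries in $m^{-1}\mathbb Z$ has $Q(\pi,s)\le(1+\ell/m)V(s)$.*

Let $\mathcal P(s)$ be the set of all nonsingular mean-zero Gaussian laws with $\sigma_i^2\le s_i$ for every $i$. Write $\varepsilon_d=d^{-1/3}(\log d)^{1/2}$.

**Theorem 3.** *There are absolute constants $C$ and $d_0$ such that, for all $n$ and $p$, every finite list of linear restrictions with $d\ge d_0$, and every $s\in(0,\infty)^N$,*
$$\Big|\frac{\inf_{\hat y}\sup_{\mathcal P(s)}\mathrm{Err}_{\rm SE}(\hat y)}{V(s)}-1\Big|\le C\varepsilon_d,$$
$$\Big|\inf_{\hat f}\sup_{\mathcal P(s)}\mathrm{Err}_{\rm KL}(\hat f)-\log\{2\pi eV(s)\}\Big|\le C\varepsilon_d .$$
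*The infima are over all predictors and all predictive densities. Both upper bounds hold for (4) with $L=1$ and $\mathcal L=\{\lambda(\pi)\}$, where $\pi$ minimizes $Q(\pi,s)$.*

There is no condition on $N$, on $p$, or on the signal-to-noise ratio, and $K/n$ may tend to 1. Deleting predictors, equating slopes and fixing sums of slopes all lead to the same minimax error when the dimensions and bounds agree.

### 3.3 Unknown bounds

The bounds $s_i$ need not be supplied. Put
$$\eta=\{\ell\log(eN)/d\}^{1/3},\qquad m=\lceil\ell/\eta\rceil,\qquad L=m\log(eN).$$
Let $\mathcal L$ consist of the $\lambda(\pi)$ for which $\pi$ has entries in $m^{-1}\mathbb Z$.

**Theorem 4.** *If $\eta\le1/12$, then for every nonsingular mean-zero Gaussian law the rules (4) satisfy*
$$\mathrm{Err}_{\rm SE}(\hat y)\le e^{37\eta}\,V(\sigma^2),\qquad
\mathrm{Err}_{\rm KL}(\hat f)\le\log\{2\pi eV(\sigma^2)\}+C\eta .$$

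The function $V$ is nondecreasing in each argument. Hence, when $\eta\to0$, one procedure is asymptotically minimax over all the classes $\mathcal P(s)$ at once. For example, if $K/n$ stays bounded away from 1, the list may consist of all consistent subsets of $o(n)$ given restrictions.

## 4 Performance of selection and averaging

Let $\hat\beta_i$ be the restricted least squares estimator for model $i$, and let $E_0$ denote expectation over the test pair. The quantity
$$\mathrm{Err}_{\rm avg}=E\inf_{\alpha\in\mathbb R^N}E_0\Big(y_0-\sum_i\alpha_ix_0^T\hat\beta_i\Big)^2$$
allows weights of any sign, chosen with knowledge of both the training data and the true law. It is a lower bound for the squared test error of every selector, including RAICc and cross-validation, and of every stacking rule.

**Theorem 5.** *For every $c<2$ there are an integer $N$ and a sequence, indexed by $n$, of lists of $N$ predictor subsets and nonsingular mean-zero Gaussian laws, such that $d/n$ has a positive limit and*
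$$\liminf_{n\to\infty}\ \mathrm{Err}_{\rm avg}/V(\sigma^2)\ge c .$$

On the same sequence, Theorem 4 gives the data-driven pooled predictor an error of at most $\{1+o(1)\}V(\sigma^2)$. Thus no better way of choosing scalar weights can make averaging minimax for general lists.

## 5 Conclusion and future work

For Gaussian random-X regression with unrestricted covariance and $d\to\infty$, the minimax test error of a list of linear restrictions is given by the quadratic program (1). Pooling through a matrix square root attains this value for every list, while averaging does not.

Three limitations suggest further work.

First, the least favorable covariances are nearly singular, since they make the list nearly nested. Theorem 3 does not give the minimax error for a known or well-conditioned covariance, although Theorem 2 still applies there.

Second, the random-X remainders are relative to the total test error. The results determine the excess over $\sigma_0^2$ only when that excess is larger than the remainder.

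Third, the rule in Theorem 4 sums over as many as $N^m$ terms. Minimizing $\hat G$ directly is a convex problem, because it amounts to maximizing the concave function $\operatorname{tr}B_\lambda^{1/2}$ under a linear constraint. We have not proved a risk bound for that minimizer.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Ando, R. and F. Komaki (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.

Bai, Z. and J. W. Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.

Breiman, L. (1996). Stacked regressions. *Machine Learning* 24, 49–64.

Breiman, L. and D. Freedman (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 131–136.

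Chen, K., D. Jiang and X. Zhang (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

Chen, X., J. Klusowski and Y. S. Tan (2023). Error reduction from stacked regressions. arXiv:2309.09880.

Craven, P. and G. Wahba (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31, 377–403.

Cui, B. and Y. Yang (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Dicker, L. H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Statist.* 7, 1806–1834.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22, 1–37.

Efroimovich, S. Yu. (1979). Information contained in a sequence of observations. *Problems Inform. Transmission* 15.

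Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35, 652–655.

Forster, J. and M. K. Warmuth (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 76–102.

Goldenshluger, A. and A. Tsybakov (2003). Optimal prediction for linear regression with infinitely many parameters. *J. Multivariate Anal.* 84, 40–60.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75, 1175–1189.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46, 1603–1629.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14, 661–690.

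Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 3396–3410.

Peng, J., Y. Li and Y. Yang (2023). On optimality of Mallows model averaging. arXiv:2309.13239.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 101–112.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*, 424–443. Stanford University Press.

Tian, S., C. M. Hurvich and J. S. Simonoff (2020). Selection of regression models under linear restrictions for fixed and random designs. arXiv:2009.10029.

# Supplemental Material

We use three published inequalities.

- **Laurent and Massart (2000).** If $S=\sum_jc_j(Z_j^2-1)$, with $c_j\ge0$ and $Z_j$ independent standard normal, then for $x>0$
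$$P(S>2\|c\|_2\sqrt x+2\|c\|_\infty x)\le e^{-x},\qquad P(S<-2\|c\|_2\sqrt x)\le e^{-x}.$$
- **Anderson (1955).** For a centered Gaussian vector $W$ and a fixed vector $v$, the norm $\|W+v\|$ is stochastically at least $\|W\|$.
- **Stam (1959).** A smooth positive density on $\mathbb R$ with finite variance and Fisher information $J$ has entropy at least $\frac12\log(2\pi e/J)$.

## A Proof of Lemma 1

(a) The linear part of $e_\lambda$ is $B_\lambda^{-1/2}B_\lambda=B_\lambda^{1/2}$. Let $U=(\sqrt{\lambda_1}M_1,\dots,\sqrt{\lambda_N}M_N)$, and let $v$ stack the vectors $\sqrt{\lambda_i}e_i$. Since $M_ie_i=e_i$, we have
$$B_\lambda=UU^T,\qquad e_\lambda=(UU^T)^{-1/2}Uv .$$
Every singular value of $(UU^T)^{-1/2}U$ is 0 or 1. Hence $\|e_\lambda\|^2\le\|v\|^2=\sum_i\lambda_i\mathrm{RSS}_i$.

(b) The sum of the $j$ largest eigenvalues of $B_\lambda$ is the maximum of $\operatorname{tr}(PB_\lambda)$ over orthogonal projections $P$ of rank $j$ (Fan, 1949). Since $M_i$ has rank $\nu-k_i$, this sum is at most
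$$\sum_i\lambda_i\min(j,\nu-k_i)=\Lambda_{\nu-j}+\dots+\Lambda_{\nu-1},$$
with equality at $j=\nu$. So the eigenvalues are majorized by $(\Lambda_0,\dots,\Lambda_{\nu-1})$. Concavity of the square root gives the inequality. For a nested list the $M_i$ have nested ranges, and the eigenvalues are exactly the $\Lambda_j$. ∎

## B Proof of Theorem 1

Take $\sigma_0=1$. Each $M_i$ commutes with $H$, and $Hy$ is sufficient. We may therefore work in the $q$-dimensional column space of $X$, with $\mu=X\beta_0$.

The squared bias of $(I-B_\lambda^{1/2})_+y$ is
$$\mu^T\min(B_\lambda,I)\mu\le\mu^TB_\lambda\mu\le\sum_i\lambda_i\rho_i .$$
Its total variance is $\operatorname{tr}(I-B_\lambda^{1/2})_+^2$. This proves the upper bound.

For the lower bound, put
$$\psi(b)=\max_{0\le\gamma\le1/\eta}\Big\{\frac{\gamma}{1+\gamma}-b\gamma\Big\}.$$
The maximizer $\gamma(b)$ is unique, so $\psi$ is continuously differentiable with $\psi'=-\gamma$. For $b\ge0$, the supremum over all $\gamma\ge0$ is $(1-\sqrt b)_+^2$. Capping $\gamma$ at $1/\eta$ costs at most $\eta$, so $\psi(b)\ge(1-\sqrt b)_+^2-\eta$.

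Let $\lambda\ge0$ minimize the coercive function $\sum_i\lambda_i\rho_i+\operatorname{tr}\psi(B_\lambda)$, and put $\Gamma=\gamma(B_\lambda)$. The first-order conditions give $\operatorname{tr}(M_i\Gamma)\le\rho_i$, with equality if $\lambda_i>0$. Therefore $\sum_i\lambda_i\rho_i=\operatorname{tr}(B_\lambda\Gamma)$, and the minimum equals
$$\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}\ge F(\rho)-\eta q .$$

Give $\mu$ the prior $N(0,(1-\eta)\Gamma)$. The variable $\|M_i\mu\|^2$ is a weighted sum of $\chi_1^2$ variables, with weights at most $1/\eta$ and mean at most $(1-\eta)\rho_i$. The upper Laurent–Massart bound with $x=\eta^3\rho_i/16$ gives
$$P(\|M_i\mu\|^2>\rho_i)\le e^{-x}\le\eta/N .$$
So the prior violates the constraints with probability at most $\eta$.

The vector $W=\mu-E(\mu\mid y)$ is centered Gaussian, is independent of $y$, and has covariance at most $I$. Its mean square $\varrho$ satisfies
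$$q\ge\varrho\ge(1-\eta)\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}\ge F(\rho)-2\eta q .$$
Also $\operatorname{Var}\|W\|^2\le2q$. By Anderson's inequality, every estimator satisfies
$$\sup_{\Theta(\rho)}E\|\hat\mu-\mu\|^2\ge E\min(\|\hat\mu-\mu\|^2,\varrho)-\eta\varrho\ge E\min(\|W\|^2,\varrho)-\eta q\ge\varrho-\sqrt{2q}-\eta q .\qquad∎$$

## C Proof of Theorem 2

Multiplying the $\nu\times(p+1)$ data matrix on the left by an independent Haar orthogonal matrix $O$ preserves its law. It sends $M_i$ to $OM_iO^T$ and $e_i$ to $Oe_i$, and leaves $G(\lambda)$ unchanged.

Condition on the unrotated data. Let $u^T$ be the last row of $O$, so that $u$ is uniform on the unit sphere. Write $\Omega=B_\lambda^{1/2}$. By (3), the prediction error for the rotated data is
$$z_\lambda=u^Te_\lambda/u^T\Omega u .$$
The denominator is almost surely positive, which also shows that $\hat y_\lambda$ is well defined. By the case-deletion formula, the training residual sum of squares of model $i$ is $\mathrm{RSS}_i(1-\xi_i)$, where
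$$\xi_i=\frac{(u^Te_i)^2}{\mathrm{RSS}_i\;u^TM_iu}\sim\mathrm{Beta}\Big(\frac12,\frac{n-k_i}2\Big).$$

Note that $8\le a\le\sqrt d$ and $t\ge d/(8a)\ge1$. We claim that, for each $\lambda$,
$$E_u\big[(G/\hat G)^{t+1}z_\lambda^2\big]\le e^{15/a}\,G(\lambda).\tag{S.1}$$
We may assume $e_\lambda\neq0$. Put $\bar e=e_\lambda/\|e_\lambda\|$ and $W=\Omega/\operatorname{tr}\Omega$. Lemma 1(a) gives
$$z_\lambda^2\le G(\lambda)\cdot\nu(u^T\bar e)^2\cdot(\nu u^TWu)^{-2}.$$
We apply Hölder's inequality to the three random factors in (S.1), with exponents $a$, $a/(a-2)$ and $a$.

*First factor.* The ratio $\hat G/G$ is a convex combination of the $1-\xi_i$, with weights free of $u$. Each $\xi_i$ is stochastically smaller than a $\mathrm{Beta}(1,d/2)$ variable $\xi$, for which $E(1-\xi)^{-d/4}=2$. Since $a(t+1)=d/4$, convexity gives
$$\|(G/\hat G)^{t+1}\|_a\le2^{1/a}.$$

*Second factor.* The variable $\nu(u^T\bar e)^2$ has mean 1 and second moment at most 3. By interpolation, its norm of order $a/(a-2)$ is at most $3^{2/a}$.

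*Third factor.* We have $\|\Omega\|\le(\sum_i\lambda_i)^{1/2}$. Lemma 1(b) gives $\operatorname{tr}\Omega\ge(d+1)(\sum_i\lambda_i)^{1/2}$. So the eigenvalues of $W$ lie in $[0,1/(d+1)]$ and sum to 1. The extreme points of this set of vectors have $d+1$ equal nonzero entries. For a standard normal vector $Z$ it follows that
$$E(\nu u^TWu)^{-2a}\le E(Z^TWZ)^{-2a}\le E\Big(\frac{\chi^2_{d+1}}{d+1}\Big)^{-2a}\le\Big(1-\frac{4a}{d+1}\Big)^{-2a}.$$
The first step is Jensen's inequality for $\|Z\|^2$, and the second is convexity in the eigenvalues. As $a^2\le d$, the norm of the third factor is at most $(1-4/a)^{-2}$.

For $a\ge8$ we have $18^{1/a}(1-4/a)^{-2}\le e^{15/a}$. This proves (S.1).

Now let $w_\lambda$ be the weights in (4) with $G$ in place of $\hat G$. They do not depend on $u$. Since $\hat G\le G$,
$$\hat w_\lambda\le w_\lambda(G/\hat G)^t.$$
Hölder's inequality for sums gives
$$\sum_\lambda w_\lambda G(\lambda)\le|\mathcal L|^{1/t}\Big(\sum_\lambda G(\lambda)^{-t}\Big)^{-1/t}\le e^{L/t}\min_\lambda G(\lambda),\tag{S.2}$$
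and the same holds for $\hat w$ and $\hat G$. By convexity, (S.1) and (S.2),
$$E_u(y_0-\hat y)^2\le E_u\sum_\lambda\hat w_\lambda z_\lambda^2\le e^{15/a+L/t}\min_\lambda G(\lambda).$$
Here $15/a\le17\sqrt{L/d}$ and $L/t\le8\sqrt{L/d}$. Taking expectations proves the first assertion.

For the second, Jensen's inequality and the $\hat G$ version of (S.2) give
$$-2\log\hat f(y_0)\le\sum_\lambda\hat w_\lambda\Big\{\log(2\pi\hat G)+\frac{z_\lambda^2}{\hat G}\Big\}
\le\log\big(2\pi\min_\lambda G\big)+\frac Lt+\sum_\lambda w_\lambda\Big(\frac G{\hat G}\Big)^{t+1}\frac{z_\lambda^2}{G}.$$
By (S.1), the last sum has expectation at most $e^{15/a}\le1+C\sqrt{L/d}$. Finally, $E\log\min_\lambda G\le\log\bar G$. ∎

## D Proof of Lemma 2

(a) Extend $\pi\mapsto\lambda(\pi)$ to all $\pi\ge0$. It is a bijection of the orthant, because $(\lambda_1+\dots+\lambda_i)^{1/2}=\sum_{j\le i}\pi_jg_j$. In particular,
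$$\Lambda_j^{1/2}=\sum_{i:\,k_i\le j}\pi_ig_i,\qquad T(\lambda)=\sum_i\pi_ig_i(\nu-k_i)=\nu\sum_i\pi_i .$$
Also, $\lambda_i$ is the sum of $\pi_j\pi_lg_jg_l$ over pairs with $\max(j,l)=i$. Hence
$$\nu^{-1}\sum_i\lambda_i(\nu-k_i)s_i=\sum_i\lambda_is_i/g_i=Q(\pi,s).\tag{S.3}$$
The ratio in the statement is unchanged by rescaling $\lambda$, so (a) follows.

(b) The population residual of model $i$ is uncorrelated with $x^Tv$ for all $v\in\ker R_i$. By normality it is independent of these variables. Thus $\mathrm{RSS}_i\sim\sigma_i^2\chi^2_{\nu-k_i}$. Now apply Lemma 1(b) and (S.3).

(c) Let $\pi$ be optimal, $\lambda=\lambda(\pi)$ and $V=V(s)$. By (a), the function
$$\lambda'\mapsto\nu\sum_i\lambda_i'(\nu-k_i)s_i-VT(\lambda')^2$$
is nonnegative on the orthant and vanishes at $\lambda$. Its right derivatives at $\lambda$ are therefore nonnegative. This forces $\Lambda_j>0$ for $j\ge k_1$, and gives
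$$(\nu-k_i)s_i\ge V\sum_{j=k_i}^{n}\Lambda_j^{-1/2},\quad\text{with equality if }\pi_i>0.\tag{S.4}$$
Consequently,
$$\sum_i\pi_ig_is_i=\frac V\nu\sum_{j=k_1}^n\Lambda_j^{-1/2}\sum_{i:\,k_i\le j}\pi_ig_i^2\le V\sum_{j=0}^n\frac1{\nu-\min(j,K)}\le\ell V .$$
If $\tilde\pi$ is the empirical distribution of $m$ independent draws from $\pi$, then
$$EQ(\tilde\pi,s)=\Big(1-\frac1m\Big)V+\frac1m\sum_i\pi_ig_is_i\le\Big(1+\frac\ell m\Big)V .$$
Some realization of $\tilde\pi$ satisfies this bound. ∎

## E Proof of Theorem 3

The upper bounds follow from Theorem 2 with $L=1$ and Lemma 2(b).

For the lower bounds we build a prior for a nested problem and then embed that problem in the given list. The diffuse triangular prior plays the role of the invariance argument in Stein (1960). The passage from Fisher information to conditional entropy is that of Efroimovich (1979), with $y_0$ as the parameter.

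**Step 1: normalization.** Add the model $\{\beta=0\}$ to the list, with bound $s_0=dV(s)$. This shrinks $\mathcal P(s)$. Let $V'$ be the value (1) for the enlarged list. Lemma 2(a), the inequality $\sqrt{\Lambda_j+\lambda_0}\le\sqrt{\Lambda_j}+\sqrt{\lambda_0}$ and Cauchy–Schwarz give
$$\frac1{V'}\le\frac1{V(s)}+\frac1{s_0}=\frac{1+1/d}{V(s)} .$$
So it suffices to treat the enlarged list. Multiplying $x$ and $y$ by a common constant leaves the restrictions unchanged. We may thus assume $V'=1$, and then $s_0\le d+1$.

**Step 2: the least favorable errors.** Take an optimal $\lambda$ with $T(\lambda)=\nu$. All $\Lambda_j$ are now positive. Put $\gamma_j=\Lambda_j^{-1/2}$ and, for $0\le k\le K$,
$$D_k=\nu-k,\qquad A_k=\sum_{j=k}^n\gamma_j,\qquad w_k=D_k/A_k .$$
The $\gamma_j$ are nonincreasing, so the $w_k$ are nondecreasing. By (S.4), and by comparing harmonic and arithmetic means,
$$1/w_{k_i}\le s_i,\qquad w_k\le\nu/D_k .\tag{S.5}$$
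Let $\Delta_k=w_k-w_{k-1}$ and
$$\phi_k(x)=\frac{x^2A_{k-1}}{1+xA_{k-1}}.$$
Direct substitution gives $1+\Delta_kA_{k-1}=w_k\gamma_{k-1}$, and then
$$D_k\phi_k(\Delta_k)=D_kw_k-D_{k-1}w_{k-1}+1/\gamma_{k-1}.$$
Since $\gamma_j$ is constant for $j\ge K$, we have $D_Kw_K=\sum_{j\ge K}1/\gamma_j$. Summing over $k$ and using $\sum_j1/\gamma_j=\nu$ yields
$$w_0+\sum_{k=1}^K\frac{D_k}\nu\,\phi_k(\Delta_k)=1.\tag{S.6}$$
On $[0,\infty)$ the function $\phi_k$ is 1-Lipschitz, and
$$x-\phi_k(x)\le1/A_{k-1}\le\nu/D_k^2 .\tag{S.7}$$

**Step 3: the prior.** Put
$$b_k=8\nu D_k^{-4/3}(\log D_k)^{1/2},\qquad\tilde w_k=w_k+b_k,\qquad\tilde\Delta_k=\tilde w_k-\tilde w_{k-1}.$$
If $d_0$ is large enough, $b_k$ is increasing and $\tilde w_k\le2\nu/D_k$. Call $k\ge1$ *large* if $\tilde\Delta_k>\nu D_k^{-5/3}$, and *small* otherwise. Summation by parts gives
$$b_0+\sum_{k=1}^K\frac{D_k}{\nu}(b_k-b_{k-1})\le C\varepsilon_d,\qquad
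\sum_{k\text{ large}}\frac1{D_k}\le\frac1\nu\sum_{k=1}^K\tilde\Delta_kD_k^{2/3}\le Cd^{-1/3}.\tag{S.8}$$

For $1\le k\le K$ draw, all independently,
$$\delta_k\sim N(\bar\delta_k,v_k),\qquad\alpha_k\sim N(0,\kappa_kI_{k-1}).$$
Here $(\bar\delta_k^2,v_k)=(\tilde\Delta_k,0)$ for large $k$, and $(\bar\delta_k^2,v_k)=(0,\tilde\Delta_k)$ for small $k$. The $\kappa_k$ are chosen in Step 4. Call the collection of these parameters $\theta$.

Let $\omega_0=\tilde w_0$. Given $\theta$, generate each observation by
$$y\sim N(0,1/\omega_0),\qquad z_k=\alpha_k^Tz_{<k}+\delta_ky+\zeta_k\quad(k\le K),\qquad z_k=\zeta_k\quad(K<k\le p),$$
with independent standard normal $\zeta_k$. Given $\theta$, observing $z_1,\dots,z_k$ is equivalent to observing $\delta_jy+\zeta_j$ for $j\le k$. Hence
$$\operatorname{Var}(y\mid z_1,\dots,z_k,\theta)=1/\omega_k,\qquad\omega_k=\omega_0+\sum_{j\le k}\delta_j^2 .$$
We have $E\omega_k=w_k+b_k$ and $\sum_{j\le k}v_j^2\le\nu D_k^{-5/3}\tilde w_k\le2\nu^2D_k^{-8/3}$. The lower Laurent–Massart bound gives
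$$P(\omega_k\le w_k)\le D_k^{-8}.\tag{S.9}$$

**Step 4: information about $y_0$.** Let $Y\in\mathbb R^\nu$ and $Z\in\mathbb R^{\nu\times p}$ hold all the observations, with the test pair last. Let $\mathcal O=(y_1,\dots,y_n,Z)$.

Integrate out $\theta$. For $k\le K$, the $k$th column of $Z$, given $Y$ and the earlier columns, is $N(\bar\delta_kY,S_k)$, where
$$S_k=I+\kappa_kZ_{<k}Z_{<k}^T+v_kYY^T .$$
The derivative in $y_0$ of the log joint density of $(Y,Z)$ is $-\omega_0y_0$ plus the scores of these conditional densities. The scores are martingale differences. So the mean square of the derivative is $J=\omega_0+\sum_kI_k$, where $I_k$ is the expected Fisher information of column $k$.

With $\mathbf e$ the last coordinate vector, the Gaussian information formula gives
$$I_k=E\Big[\bar\delta_k^2\,\mathbf e^TS_k^{-1}\mathbf e+v_k^2\big\{(\mathbf e^TS_k^{-1}Y)^2+(\mathbf e^TS_k^{-1}\mathbf e)(Y^TS_k^{-1}Y)\big\}\Big].$$
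The rows are exchangeable, so we may average over all $\nu$ coordinate vectors. Since $S_k^{-2}\preceq S_k^{-1}$,
$$I_k\le\nu^{-1}E\big[(1+\operatorname{tr}S_k^{-1})(\bar\delta_k^2+v_k^2\,Y^TS_k^{-1}Y)\big].$$

Let $P_k$ be the projection onto the orthogonal complement of the columns of $Z_{<k}$. It has rank $D_k+1$. Put $U_k=Y^TP_kY$. As $\kappa_k\to\infty$ with the earlier $\kappa_j$ fixed,
$$S_k^{-1}\to P_k-\frac{v_kP_kYY^TP_k}{1+v_kU_k}.$$
For $k=1$ this is an equality. The integrand above is bounded, because $S_k\succeq I$ and $v_kY^TS_k^{-1}Y\le1$. We can therefore choose $\kappa_2,\dots,\kappa_K$ successively so that
$$J\le\frac1d+\omega_0+\sum_{k=1}^K\frac{D_k+2}\nu\,E\Big[\bar\delta_k^2+\frac{v_k^2U_k}{1+v_kU_k}\Big].$$

For large $k$, the expectation is $\tilde\Delta_k$, which is at most $\phi_k(\tilde\Delta_k)+\nu/D_k^2$ by (S.7).

For small $k$, note that $U_k\sim\chi^2_{D_{k-1}}/\omega_{k-1}$ given $\theta$. Its conditional mean is at most $A_{k-1}$ when $\omega_{k-1}>w_{k-1}$. By Jensen's inequality and (S.9), the expectation is at most $\phi_k(\tilde\Delta_k)+\tilde\Delta_kD_k^{-8}$, where $\tilde\Delta_k\le\nu/D_k$.

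In both cases $\phi_k(\tilde\Delta_k)\le\phi_k(\Delta_k)+b_k-b_{k-1}$. Also $(D_k+2)/D_k\le1+2/d$. Combining these bounds with (S.6) and (S.8) gives $J\le1+C\varepsilon_d$.

The quantity $J$ is the expected Fisher information of the conditional density of $y_0$ given $\mathcal O$. By Stam's and Jensen's inequalities, the conditional entropy satisfies
$$2h(y_0\mid\mathcal O)\ge\log(2\pi e)-\log J\ge\log(2\pi e)-C\varepsilon_d .\tag{S.10}$$

**Step 5: embedding in the given list.** Choose an invertible $p\times p$ matrix $\Phi$ such that, for every $i$, the first $k_i$ coordinates of $\Phi^T\beta$ parametrize $\mathcal M_i$. This requires only that finitely many nonzero polynomials in $\Phi$ do not vanish. For $0<\eta<1$ set
$$x=\Phi\operatorname{diag}(\eta,\eta^2,\dots,\eta^p)\,z .$$
This map is invertible and nonrandom, so (S.10) is unaffected.

Fix $\theta$ and $i$. Let $\sum_{j\le k_i}c_jz_j$ be the population regression of $y$ on $z_1,\dots,z_{k_i}$. Choose $\beta\in\mathcal M_i$ with $(\Phi^T\beta)_j=c_j\eta^{-j}$ for $j\le k_i$. Then $\|\beta\|=O(\eta^{-k_i})$, and
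$$x^T\beta=\sum_{j\le k_i}c_jz_j+\sum_{j>k_i}O(\eta)\,z_j .$$
Hence $\limsup_{\eta\to0}\sigma_i^2\le1/\omega_{k_i}$.

By (S.5), whenever $\omega_k>w_k$ for all $k$, the law of $(x,y)$ given $\theta$ belongs to $\mathcal P(s)$ for all small enough $\eta$. By (S.9) and Fatou's lemma, we can fix $\eta$ so that the event
$$\mathcal A=\{\text{the law of $(x,y)$ given $\theta$ belongs to }\mathcal P(s)\}$$
has probability at least $1-1/d$.

**Step 6: conclusion.** Let $\hat f$ be any predictive density, and put
$$r=\sup_{\mathcal P(s)}\mathrm{Err}_{\rm KL}(\hat f)-\log(2\pi e).$$
Let $f_0$ be the $N(0,1/\omega_0)$ density, which is the law of $y_0$ for every $\theta$. The expected log loss of the mixture $(1-1/d)\hat f+f_0/d$ is at least $h(y_0\mid\mathcal O)$.

Bound this mixture below by its first term on $\mathcal A$, and by its second term on $\mathcal A^c$. With (S.10), this gives
$$-C\varepsilon_d\le P(\mathcal A)\,r+2\log\frac d{d-1}+P(\mathcal A^c)\{\log(1/\omega_0)+2\log d\}.$$
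Since $1/\omega_0\le s_0\le d+1$, we obtain $r\ge-C\varepsilon_d$. This is the KL lower bound.

For a predictor $\hat y$, apply it to $\hat f=N(\hat y,1)$. Then $r=\sup_{\mathcal P(s)}\mathrm{Err}_{\rm SE}(\hat y)-1$, which gives the squared error lower bound. ∎

## F Proof of Theorem 4

We have $|\mathcal L|\le N^m$ and $m\le2\ell/\eta$. So $L\le2\eta^2d\le d/64$, and Theorem 2 applies. By Lemma 2(b) and (c),
$$\bar G\le(1+\ell/m)V(\sigma^2)\le(1+\eta)V(\sigma^2).$$
Since $25\sqrt2+1<37$, both assertions follow. ∎

## G Proof of Theorem 5

Fix $N$, $h>0$ and $\tau>0$, and put $\gamma_i=e^{(i-1)h}$. Let $y\sim N(0,\tau)$. Let $\xi$, $\zeta_1,\dots,\zeta_N$ and $w_1,w_2,\dots$ be standard normal, with all these variables independent. The predictors are
$$x_i=y+\gamma_i^{-1/2}(\xi+\zeta_i/\tau)\quad(i\le N),\qquad w_1,\dots,w_{K-1}.$$
Model $i$ uses $x_i$ and $w_1,\dots,w_{k_i-1}$, where $k_i=1+\lfloor n(1-1/\gamma_i)\rfloor$. Then $g_i\to\gamma_i$ and $d/n\to1/\gamma_N$.

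Let $\epsilon_i$ be the population residual of $y$ on $x_i$, and let $c_{ij}=\operatorname{Cov}(\epsilon_i,\epsilon_j)$. Then $\sigma_i^2=c_{ii}$, and
$$c_{ij}\to(\gamma_i\gamma_j)^{-1/2}\qquad\text{as }\tau\to\infty.$$

First let $n\to\infty$ with $\tau$ fixed. Let $W_i$ be the training matrix of the $w$ variables in model $i$, and let $W_i^+$ be its pseudoinverse. By the Marchenko–Pastur law and convergence of the smallest singular value (Bai and Silverstein, 2010),
$$\|W_i^+\|=O_p(n^{-1/2}),\qquad\operatorname{tr}(W_i^TW_i)^{-1}\to_p\gamma_i-1 .$$
The fitted slope of $x_i$ has error $O_p(n^{-1/2})$, because $n-k_i$ is of order $n$. The fitted slopes of the $w$ variables are therefore $W_i^+\boldsymbol\epsilon_i$ up to a vector of norm $o_p(1)$, where $\boldsymbol\epsilon_i$ holds the training values of $\epsilon_i$.

Pad these slope vectors with zeros to a common length. For $i\le j$, the columns of $W_i$ are the leading columns of $W_j$. So, given the $w$ variables, the inner product of $W_i^+\boldsymbol\epsilon_i$ and $W_j^+\boldsymbol\epsilon_j$ has mean $c_{ij}\operatorname{tr}(W_i^TW_i)^{-1}$. Its conditional variance is $O_p(1/n)$, since it is a Gaussian bilinear form of rank at most $n$ and norm $O_p(1/n)$.

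Let $\Gamma_n$ be the Gram matrix, under $E_0$, of $y_0$ and the $N$ errors $y_0-x_0^T\hat\beta_i$. We have shown that $\Gamma_n\to_p\Gamma$, where
$$\Gamma_{00}=\tau,\qquad\Gamma_{0i}=c_{ii},\qquad\Gamma_{ij}=c_{ij}\gamma_{\min(i,j)} .$$
The error of a linear combination of the fits is a combination of these $N+1$ variables with weights summing to 1. The infimum in $\mathrm{Err}_{\rm avg}$ is thus $1/(\mathbf 1^T\Gamma_n^{-1}\mathbf 1)$ whenever $\Gamma_n$ is invertible.

As $\tau\to\infty$, the lower $N\times N$ block of $\Gamma$ tends to $(e^{-|i-j|h/2})$, the $\Gamma_{0i}$ stay bounded, and $\Gamma_{00}\to\infty$. So $\Gamma$ is positive definite for large $\tau$, and Fatou's lemma gives
$$\liminf_n\mathrm{Err}_{\rm avg}\ge1/(\mathbf 1^T\Gamma^{-1}\mathbf 1).$$

For the matrix $A=(b^{|i-j|})$ with $0<b<1$ and $N\ge2$,
$$A^{-1}\mathbf 1=\frac{(1,1-b,\dots,1-b,1)^T}{1+b},\qquad\mathbf 1^TA^{-1}\mathbf 1=1+(N-1)\frac{1-b}{1+b}.$$
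By block inversion, $\mathbf 1^T\Gamma^{-1}\mathbf 1\to1+(N-1)\tanh(h/4)$ as $\tau\to\infty$.

In the same iterated limit, the matrix of $Q(\cdot,\sigma^2)$ tends to $(e^{-|i-j|h})$. The minimizing weights for this matrix are positive, so $1/V(\sigma^2)$ tends to $1+(N-1)\tanh(h/2)$. Therefore
$$\liminf_{\tau\to\infty}\ \liminf_{n\to\infty}\ \frac{\mathrm{Err}_{\rm avg}}{V(\sigma^2)}\ge\frac{1+(N-1)\tanh(h/2)}{1+(N-1)\tanh(h/4)} .$$
The right side tends to 2 as $N\to\infty$ and then $h\to0$. Given $c<2$, fix $h$, $N$ and $\tau$ accordingly. ∎
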